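\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A sharp bounded differences inequality for random vectors under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Li and Hu bounded the mean square distance from an average of independent random vectors to its set of means under a sublinear expectation. We study the same distance for nonlinear statistics. For $n$ independent copies of any square integrable random vector with an uncertain distribution, its supremum over $\R^d$-valued functions with differences bounded by one is $(\kappa/2+o(1))(d-1)n\log(n/d)$ as $n/d\to\infty$ with $d\geq2$. We give a variational formula for $\kappa$ and show that it vanishes only for maximal distributions. Thus, for $d\geq 2$, the classical order $n$ holds only for linear and maximal distributions. An upper bound of the optimal order is proved for all $n$ and $d$, for independent vectors and Lipschitz functions under a second moment condition.

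\section{Introduction}

Consider a regular sublinear expectation $\E=\max_{P\in\mathcal P}E_P$. A random vector $Y\in L^2(\Omega;\R^d)$ has a convex compact set of means
\[
\Theta_Y=\{E_P[Y]:P\in\mathcal P\}.
\]
The fluctuation of $Y$ that mean uncertainty does not explain is $\rho_{\Theta_Y}(Y)$, where $\rho_\Theta$ denotes the Euclidean distance to $\Theta$. Suppose that $Y$ is the sample mean of independent random vectors $X_1,\ldots,X_n$. For identically distributed vectors, Fang et al. \cite{FP} showed that $\E[\rho^2_{\Theta_Y}(Y)]=O(1/n)$ when $\Theta_Y$ is a polytope (see also \cite{HLL}). Li and Hu \cite{LH} removed both restrictions and proved
\begin{equation}
\E[\rho^2_{\Theta_Y}(Y)]\leq\frac{\bar\sigma_n^2}{n},\qquad
\bar\sigma_n^2=\max_{i\leq n}\inf_{\theta\in\Theta_{X_i}}\E[|X_i-\theta|^2]. \label{e-LH}
\end{equation}
Since then, Seyoum \cite{Se} has obtained exponential tail bounds for the same distance for bounded vectors, and Gu and Zhang \cite{GZ} have obtained Rosenthal inequalities for random vectors. Scalar concentration inequalities under upper expectations can be found in \cite{Co}. These results all concern sums.

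For a linear expectation, such bounds are not special to sums. Let $X=(X_1,\ldots,X_n)$ have independent coordinates in $\R^m$, and let $f:(\R^m)^n\to\R^d$ satisfy
\begin{equation}
|f(x)-f(x')|\leq\ell_i(x_i)+\ell_i(x_i')\quad\text{if $x$ and $x'$ differ only in coordinate $i$}, \label{e-diff}
\end{equation}
where the $\ell_i$ are nonnegative Borel functions. Put
\begin{equation}
v=\sum_{i=1}^n\E[\ell_i^2(X_i)]. \label{e-v}
\end{equation}
For the sample mean, $\ell_i(x)=|x-\theta_i|/n$ with the best $\theta_i$ gives $v\leq\bar\sigma_n^2/n$. Constant $\ell_i$ give the bounded differences condition of \cite{Mc}. If $\E$ is linear and $Y=f(X)$, the Efron--Stein inequality (see \cite{BLM}) yields
\begin{equation}
\E[\rho^2_{\Theta_Y}(Y)]\leq2v \label{e-ES}
\end{equation}
in every dimension. So a bound of order $v$ holds if either the statistic or the expectation is linear. Does it hold when neither is? We have not found this question in the literature.

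We show that the answer is yes for $d=1$ and no for every $d\geq2$, and we determine the loss. For Lipschitz $f$, Theorem \ref{t-upper} gives
\begin{equation}
\E[\rho^2_{\Theta_Y}(Y)]\leq Cv\Big(1+(d-1)\log\Big(1+\frac nd\Big)\Big) \label{e-upper}
\end{equation}
with a universal constant $C$. Now let the $X_i$ be identically distributed, and let $D_{n,d}$ be the supremum of the left side over bounded Lipschitz $f$ with differences bounded by one. Our main result, Theorem \ref{t-main}, states that for \emph{every} distribution of $X_1$ that is not linear,
\begin{equation}
D_{n,d}=\Big(\frac\kappa2+o(1)\Big)(d-1)\,n\log\frac nd\qquad\text{as }\frac nd\to\infty,\ d\geq2. \label{e-main}
\end{equation}
The constant $\kappa\in[0,1/4]$ is defined by a variational problem for $X_1$ alone, and it is zero only for maximal distributions. For example, a coin whose probability of heads ranges over $[a,b]$, $a<b$, has $\kappa=\frac14\max\{a(1-a),b(1-b)\}$. An arbitrarily small fixed uncertainty therefore changes the order from $n$ to $n\log n$. For distributions that are neither linear nor maximal, $D_{n,d}$ has the trivial order $n^2$ once $d$ is proportional to $n$, whereas (\ref{e-LH}) and (\ref{e-ES}) are free of the dimension.

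The logarithm arises as follows. The first coordinates can produce a separate fluctuation in each of many directions, while enlarging $\Theta_Y$ by only $O(\sqrt n)$ in each of them. The laws of the last coordinates may depend on the first ones, and can steer $Y$ to the direction with the largest fluctuation. The proofs use Dudley's approximation of convex sets \cite{Du} (see also \cite{BI}), Nemirovski's inequality \cite{DGVW}, the Gilbert--Varshamov construction of codes, and two ideas from prediction with expert advice \cite{CL}: the exponential potential and randomly chosen experts.

Section 2 fixes the framework and prepares the tools. Section 3 contains the proofs of (\ref{e-upper}) and (\ref{e-main}), the resulting classification of distributions, and examples.

\section{Preliminaries}

We use the framework of \cite{LH,P2019}. Thus $\Omega$ is a complete separable metric space and $\E$ is a regular sublinear expectation on the space $C_{b.Lip}(\Omega)$ of bounded Lipschitz functions. This means that $\E$ is monotone, constant preserving, subadditive and positively homogeneous, and that $\E[\xi_k]\downarrow0$ whenever $\xi_k\downarrow0$. The completion of $C_{b.Lip}(\Omega)$ for the norm $(\E[|\cdot|^p])^{1/p}$ is written $L^p(\Omega)$.

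\begin{theorem}[\cite{DHP11,HP09}]
For some convex and weakly compact set $\mathcal P$ of Borel probability measures on $\Omega$, we have $\E[\xi]=\max_{P\in\mathcal P}E_P[\xi]$ for all $\xi\in L^1(\Omega)$.
\end{theorem}

For any Borel function $\xi$ that is bounded below, we put $\E[\xi]=\sup_{P\in\mathcal P}E_P[\xi]$. By Theorem 3.1(1) in \cite{LH}, for $Y\in L^2(\Omega;\R^d)$ the set $\Theta_Y$ is convex and compact, with support function $g_Y(p)=\E[\langle p,Y\rangle]$. In particular,
\begin{equation}
\rho_{\Theta_Y}(y)\geq\langle p,y\rangle-g_Y(p)\quad\text{for }y\in\R^d,\ |p|=1. \label{e-supp}
\end{equation}

\begin{definition}
Random vectors $X_1,\ldots,X_n\in L^2(\Omega;\R^m)$ are independent if, for $1<i\leq n$ and all bounded Lipschitz $\psi$,
\[
\E[\psi(X_1,\ldots,X_i)]=\E\big[\E[\psi(x,X_i)]_{x=(X_1,\ldots,X_{i-1})}\big].
\]
The distribution of $X_i$ is the functional $\varphi\mapsto\E[\varphi(X_i)]$ on $C_{b.Lip}(\R^m)$. We call it maximal if it equals $\varphi\mapsto\sup_K\varphi$ for a closed set $K$, which need not be convex. Independent vectors with a common distribution are called i.i.d.
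\end{definition}

From now on $X=(X_1,\ldots,X_n)$ has independent coordinates in $L^2(\Omega;\R^m)$. The set of laws $\M_i=\{P\circ X_i^{-1}:P\in\mathcal P\}$ is convex and weakly compact, so by separation it is determined by the distribution of $X_i$. That distribution is linear exactly when $\M_i$ has one element. We write $\mu(\varphi)=\int\varphi\,d\mu$.

For a Lipschitz function $\varphi$ on $(\R^m)^n$, define Lipschitz functions $\varphi_n=\varphi$ and
\[
\varphi_{i-1}(x_1,\ldots,x_{i-1})=\sup_{\mu\in\M_i}\mu\big(\varphi_i(x_1,\ldots,x_{i-1},\cdot)\big),\quad i=n,\ldots,1.
\]
Then
\begin{equation}
\E[\varphi(X)]=\varphi_0. \label{e-rec}
\end{equation}
For bounded $\varphi$ this follows from independence, and the general case follows by truncation, since $\E[(|X_i|-t)^+]\to0$ as $t\to\infty$. For fixed $x_1,\ldots,x_{i-1}$, put
\[
\Delta_i\varphi=\varphi_i(x_1,\ldots,x_{i-1},\cdot)-\varphi_{i-1}(x_1,\ldots,x_{i-1}).
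\]
Integrals and suprema over the other variables preserve (\ref{e-diff}). Hence, if $\varphi$ satisfies (\ref{e-diff}), then
\begin{equation}
\sup_{\mu\in\M_i}\mu(\Delta_i\varphi)=0,\qquad|\Delta_i\varphi(a)-\Delta_i\varphi(b)|\leq\ell_i(a)+\ell_i(b). \label{e-inc}
\end{equation}
For $\varphi=(\varphi^1,\ldots,\varphi^N)$, this notation is applied to each component.

\begin{lemma}\label{l-comp}
Let $\varphi:(\R^m)^n\to\R^N$ be Lipschitz and let $\Phi:\R^N\to\R$ be continuous, with $\Phi\geq0$ or $\varphi$ bounded. Suppose that there are constants $a_i$ such that
\[
\mu\big(\Phi(z+\Delta_i\varphi)\big)\leq\Phi(z)+a_i
\]
for all $i\leq n$, all $x_1,\ldots,x_{i-1}$, all $z\in\R^N$ and all $\mu\in\M_i$. Then
\[
\E[\Phi(\varphi(X)-\varphi_0)]\leq\Phi(0)+\sum_{i=1}^na_i.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be bounded and Lipschitz, with $\psi\leq\Phi(\varphi-\varphi_0)$. Backward induction gives $\psi_i\leq\Phi(\varphi_i-\varphi_0)+\sum_{j>i}a_j$. By (\ref{e-rec}), $\E[\psi(X)]\leq\Phi(0)+\sum_ja_j$. The function $\Phi(\varphi-\varphi_0)$ is continuous and bounded below, so it is an increasing limit of such $\psi$. We conclude by monotone convergence under each $P$.
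\end{proof}

The next estimate is a one-sided version of Nemirovski's inequality.

\begin{proposition}\label{p-max}
Let $\varphi^1,\ldots,\varphi^N$ be real Lipschitz functions that satisfy (\ref{e-diff}) with the same $\ell_i$, and let $v<\infty$ be given by (\ref{e-v}). Then
\[
\E\Big[\max_{u\leq N}\big((\varphi^u(X)-\E[\varphi^u(X)])^+\big)^2\Big]\leq4e(1+2\log N)v.
\]
For $N=1$, the right side may be replaced by $4v$.
\end{proposition}

\begin{proof}
Let $q=2+2\log N$ and $\Phi(z)=\|z^+\|_q^2$. For $q\geq2$ and a centered random vector $\zeta$ in $\R^N$, the smoothness of the $\ell^q$ norm gives (see \cite{DGVW})
\[
E\|z+\zeta\|_q^2\leq\|z\|_q^2+(q-1)E\|\zeta\|_q^2.
\]
Given $\mu\in\M_i$, take $\zeta=\Delta_i\varphi-\mu(\Delta_i\varphi)$. By (\ref{e-inc}), we have $(z+\Delta_i\varphi)^+\leq|z^++\zeta|$ in each component, and $\|\zeta\|_\infty\leq\ell_i+\mu(\ell_i)$. So Lemma \ref{l-comp} applies with $a_i=4(q-1)N^{2/q}\E[\ell_i^2(X_i)]$. Finally, $N^{2/q}\leq e$, and $(q-1)N^{2/q}=1$ when $N=1$.
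\end{proof}

The following lemma adapts Dudley's construction \cite{Du}. Its error is quadratic in $\delta$, which is needed for the constant in (\ref{e-main}).

\begin{lemma}\label{l-net}
Let $\Theta\subset\R^d$ be a nonempty convex compact set with support function $g$, contained in a ball of radius $R>0$. For $0<\delta\leq1$, there is a set $\mathcal N$, consisting of $0$ and unit vectors, such that $|\mathcal N|\leq3(10/\delta)^{d-1}$ and
\begin{equation}
\Big(1-\frac{\delta^2}2\Big)\rho_\Theta(y)\leq\max_{p\in\mathcal N}\big(\langle p,y\rangle-g(p)\big)+\delta^2R\quad\text{for }y\in\R^d. \label{e-net}
\end{equation}
\end{lemma}

\begin{proof}
We may center the ball at $0$. Let $W$ be a maximal $\delta R$-separated subset of the sphere of radius $2R$. The open balls of radius $\delta R/2$ around its points are disjoint and lie in the shell with radii $2R\pm\delta R/2$. Thus
\[
|W|\leq(4/\delta+1)^d-(4/\delta-1)^d\leq2d(5/\delta)^{d-1}\leq2(10/\delta)^{d-1}.
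\]
Write each point of the sphere as $w=a+sp$, where $a$ is its nearest point in $\Theta$, $|p|=1$ and $s\geq R$. Then $g(p)=\langle p,a\rangle$. Let $\mathcal N$ consist of $0$ and the vectors $p$ obtained from $w\in W$.

For $y\in\Theta$, (\ref{e-net}) holds because $0\in\mathcal N$. Otherwise write $y=a+\rho_\Theta(y)p$, with $a$ the nearest point in $\Theta$. The ray from $a$ through $y$ meets the sphere at a point $w=a+sp$, whose nearest point is also $a$. Choose $w'=a'+s'p'\in W$ with $|w-w'|\leq\delta R$. Since $\langle p,a-a'\rangle\geq0\geq\langle p',a-a'\rangle$,
\[
\delta^2R^2\geq|a-a'|^2+|sp-s'p'|^2\geq|a-a'|^2+R^2|p-p'|^2.
\]
Consequently,
\begin{align*}
\langle p',y\rangle-g(p')&=\rho_\Theta(y)\langle p',p\rangle+\langle p',a-a'\rangle\\
&\geq\rho_\Theta(y)\langle p',p\rangle+\langle p'-p,a-a'\rangle\geq(1-\delta^2/2)\rho_\Theta(y)-\delta^2R,
\end{align*}
as required.
\end{proof}

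We shall also use Kolmogorov's lower exponential bound on a classical probability space (Theorem 5.2.2 in \cite{St}).

\begin{theorem}\label{t-Kol}
For every $\eta>0$ there are $t_0,c_0>0$ with the following property. If $\zeta_1,\ldots,\zeta_k$ are independent and centered, $|\zeta_i|\leq2$, $B=\sum_i\Var(\zeta_i)$ and $t_0\leq t\leq c_0\sqrt B$, then
\[
\Pr\Big(\sum_{i=1}^k\zeta_i>t\sqrt B\Big)\geq e^{-(1+\eta)t^2/2}.
\]
\end{theorem}

\section{Main results}

We begin with the counterpart of (\ref{e-LH}) for nonlinear statistics.

\begin{theorem}\label{t-upper}
Let $X_1,\ldots,X_n\in L^2(\Omega;\R^m)$ be independent. Let $f:(\R^m)^n\to\R^d$ be Lipschitz and satisfy (\ref{e-diff}), with $v<\infty$ in (\ref{e-v}). Then $Y=f(X)$ satisfies
\[
\E[\rho^2_{\Theta_Y}(Y)]\leq Cv\Big(1+(d-1)\log\Big(1+\frac nd\Big)\Big),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Changing one coordinate at a time gives $|f(x)-f(x')|\leq\sum_i(\ell_i(x_i)+\ell_i(x_i'))$ for all $x,x'$. Hence, for $P,P'\in\mathcal P$,
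\[
\big(E_P[|Y-E_{P'}[Y]|^2]\big)^{1/2}\leq2\sum_{i=1}^n\big(\E[\ell_i^2(X_i)]\big)^{1/2}\leq2\sqrt{nv}.
\]
It follows that $\Theta_Y$ has diameter at most $R=2\sqrt{nv}$ and that $\E[\rho_{\Theta_Y}^2(Y)]\leq4nv$. This settles the case $v=0$. It also settles the case $d>n$, in which $(d-1)\log(1+n/d)\geq\frac n2\log2$.

For $d\leq n$ and $v>0$, apply Lemma \ref{l-net} with $\delta=(d/n)^{1/4}$, so that $\delta^2R=2\sqrt{dv}$. Each function $\langle p,f\rangle$, $p\in\mathcal N$, satisfies (\ref{e-diff}) and has sublinear expectation $g_Y(p)$. By (\ref{e-net}) and Proposition \ref{p-max},
\[
\E[\rho_{\Theta_Y}^2(Y)]\leq32e(1+2\log|\mathcal N|)v+32dv.
\]
Since $\log|\mathcal N|\leq\log3+(d-1)(\log10+\frac14\log\frac nd)$ and $\log(1+\frac nd)\geq\log2$, the result follows.
\end{proof}

\begin{remark}
\upshape (1) The polytope assumption of \cite{FP}, which is superfluous for sums by \cite{LH}, matters again for nonlinear $f$. Suppose that $\Theta_Y$ is a polytope with $F$ nonempty faces, itself included. In the normal cone of each face, choose a maximal $1$-separated set of unit vectors. It has at most $3^d$ elements. If $y=a+\rho_{\Theta_Y}(y)p\notin\Theta_Y$ has nearest point $a$, some chosen $p'$ is normal at $a$ and satisfies $|p-p'|\leq1$. Then $\langle p',y\rangle-g_Y(p')\geq\rho_{\Theta_Y}(y)/2$. Proposition \ref{p-max} now gives $\E[\rho^2_{\Theta_Y}(Y)]\leq Cv(d+\log F)$, with no logarithm of $n$.

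(2) The projection onto $\Theta_Y$ is Lipschitz. So $\E[\rho^2_{\Theta_Y}(Y)]$ is the minimum of $\E[|Y-\xi|^2]$ over $\Theta_Y$-valued $\xi\in L^2(\Omega;\R^d)$. Our results therefore also apply to the quantity in the second inequality of \cite{LH}.
\end{remark}

We turn to i.i.d.\ vectors and write $\M=\M_1$. Let $\mathcal B_{n,d}$ be the class of bounded Lipschitz functions $f:(\R^m)^n\to\R^d$ such that $|f(x)-f(x')|\leq1$ whenever $x$ and $x'$ differ in only one coordinate. This is (\ref{e-diff}) with $\ell_i=1/2$ and $v=n/4$. Define
\[
D_{n,d}=\sup_{f\in\mathcal B_{n,d}}\E\big[\rho^2_{\Theta_{f(X)}}(f(X))\big].
\]
By (\ref{e-rec}), $D_{n,d}$ depends only on $n$, $d$ and the distribution of $X_1$. By Proposition \ref{p-max},
\begin{equation}
\E\big[\big((\varphi(X)-\E[\varphi(X)])^+\big)^2\big]\leq n\quad\text{for }\varphi\in\mathcal B_{n,1}. \label{e-one}
\end{equation}

\begin{definition}\label{d-kappa}
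Let $\mathcal A$ be the set of $\psi\in C_{b.Lip}(\R^m)$ with $\sup\psi-\inf\psi\leq1$ and $\E[\psi(X_1)]=0$. For finitely many $\psi_j\in\mathcal A$ and a probability vector $\pi=(\pi_j)$, put
\[
\bar\psi=\sum_j\pi_j\psi_j,\qquad V=\sum_j\pi_j(\psi_j-\bar\psi)^2.
\]
For $\varepsilon>0$, let $\kappa(\varepsilon)$ be the supremum of $\mu(V)$ over all such families and all $\mu\in\M$ with $\mu(\bar\psi)\geq-\varepsilon$. This is nondecreasing in $\varepsilon$, and we set $\kappa=\lim_{\varepsilon\downarrow0}\kappa(\varepsilon)$.
\end{definition}

Thus $\kappa$ measures how far apart test functions can be while a single law nearly maximizes their means. Every $\psi\in\mathcal A$ satisfies $\inf\psi\leq0\leq\sup\psi$, so $|\psi|\leq1$ and $0\leq V\leq1$.

\begin{theorem}\label{t-main}
Let the $X_i\in L^2(\Omega;\R^m)$ be i.i.d., with a fixed distribution that is not linear. Then
\[
\frac{D_{n,d}}{(d-1)\,n\log(n/d)}\longrightarrow\frac\kappa2
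\]
along every sequence of pairs $(n,d)$ with $d\geq2$ and $n/d\to\infty$.
\end{theorem}

\begin{proof}
Put $H=(d-1)\log(n/d)$. Along such a sequence,
\begin{equation}
d=o(H),\qquad H=o(n),\qquad(d-1)\log(n/H)=(1+o(1))H. \label{e-H}
\end{equation}

\emph{Step 1. The upper bound.} Let $f\in\mathcal B_{n,d}$ and $Y=f(X)$. The diameter of $\Theta_Y$ is at most $n$. Take $\mathcal N$ from Lemma \ref{l-net}, with $R=n$ and $\delta=(d/n)^{1/4}$. Then, uniformly in $f$,
\begin{equation}
\delta\to0,\qquad\delta^2R=o(\sqrt{nH}),\qquad\log|\mathcal N|\leq(\tfrac14+o(1))H. \label{e-size}
\end{equation}
Let $\varphi=(\langle p,f\rangle)_{p\in\mathcal N}$. For $\lambda>0$, put
\[
\Phi(z)=\frac1\lambda\log\sum_{p\in\mathcal N}e^{\lambda z_p},\qquad\varepsilon=\frac\lambda2e^{2\lambda}.
\]
By (\ref{e-inc}), the components $\psi_p$ of $\Delta_i\varphi$ belong to $\mathcal A$. Given $z$, form $\bar\psi$ and $V$ with weights $\pi_p$ proportional to $e^{\lambda z_p}$. From $e^s\leq1+s+\frac12s^2e^{|s|}$ and $|\psi_p-\bar\psi|\leq2$, we get
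\[
\Phi(z+\Delta_i\varphi)-\Phi(z)=\bar\psi+\frac1\lambda\log\sum_p\pi_pe^{\lambda(\psi_p-\bar\psi)}\leq\bar\psi+\varepsilon V.
\]
Let $\mu\in\M$. If $\mu(\bar\psi)<-\varepsilon$, the integral of the right side is negative. Otherwise it is at most $\varepsilon\kappa(\varepsilon)$, since $\mu(\bar\psi)\leq0$. As $\Phi(z)\geq\max_pz_p$, Lemma \ref{l-comp} yields
\[
\E\Big[\max_{p\in\mathcal N}\big(\langle p,Y\rangle-g_Y(p)\big)\Big]\leq\frac{\log|\mathcal N|}\lambda+n\varepsilon\kappa(\varepsilon).
\]
Fix $\kappa'>\kappa$ and take $\lambda=\sqrt{H/(2\kappa'n)}$, which tends to $0$. By (\ref{e-net}) and (\ref{e-size}),
\[
\E[\rho_{\Theta_Y}(Y)]\leq(1+o(1))\sqrt{\kappa'nH/2}
\]
uniformly in $f$. Since $\rho_{\Theta_Y}\circ f\in\mathcal B_{n,1}$, (\ref{e-one}) gives $(\E[\rho^2_{\Theta_Y}(Y)])^{1/2}\leq\E[\rho_{\Theta_Y}(Y)]+\sqrt n$. Letting $\kappa'\downarrow\kappa$, we obtain $\limsup D_{n,d}/(nH)\leq\kappa/2$.

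\emph{Step 2. Parameters and directions.} For the lower bound we may assume $\kappa>0$. The set $\M$ contains two different laws $\mu_{1}$ and $\mu_{-1}$. By shifting and scaling a function that separates them, we find $\chi\in C_{b.Lip}(\R^m)$ and $\alpha>0$ with $|\chi|\leq1$ and $\mu_{\pm1}(\chi)=\pm\alpha$. Fix $\eta\in(0,1/2)$ and set
\begin{gather*}
r=\lceil\eta n\rceil,\qquad k=n-r,\qquad\tau=(1-2\eta)\sqrt{\kappa nH/2},\\
R=\alpha r/64,\qquad\delta=\sqrt{2\tau/R},\qquad N=\lceil\delta^{-(d-1)}\rceil.
\end{gather*}
By (\ref{e-H}),
\begin{equation}
\tau/R\to0,\qquad\log N=\frac{d-1}4\log\frac nH+O(d)=(\tfrac14+o(1))H. \label{e-N}
\end{equation}
In particular, $N\to\infty$ and $\log N=o(n)$. Below, $n/d$ is assumed to be sufficiently large.

The $\delta$-balls around a maximal $\delta$-separated subset of the unit sphere of $\R^d$ cover that sphere. Their projections cover the unit ball of $\R^{d-1}$, so there are at least $\delta^{-(d-1)}$ of them. We can therefore choose unit vectors $e_1,\ldots,e_N$ with
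\begin{equation}
\langle e_u,e_w\rangle\leq1-\delta^2/2=1-\tau/R\quad\text{for }u\neq w. \label{e-sep}
\end{equation}
We write the points of $(\R^m)^n$ as $(x,y)$, with $x\in(\R^m)^k$ and $y\in(\R^m)^r$.

\emph{Step 3. The first $k$ coordinates produce a large fluctuation.} Since $\kappa(1/n)\geq\kappa$, we can choose $\mu$, $(\psi_j)$ and $\pi$ in Definition \ref{d-kappa} such that
\[
\mu(\bar\psi)\geq-1/n,\qquad\mu(V)\geq\kappa-1/n.
\]
On an auxiliary probability space, take independent indices $J_{ui}$, $u\leq N$, $i\leq k$, with law $\pi$. Put
\[
Z_u(x)=\sum_{i=1}^k\psi_{J_{ui}}(x_i).
\]
For fixed $x$, the $Z_u(x)$ are independent, with mean $A(x)=\sum_i\bar\psi(x_i)$ and variance $B(x)=\sum_iV(x_i)$. By Chebyshev's inequality, the set $G$ of those $x$ for which
\[
A(x)\geq-1-\sqrt n\,H^{1/4},\qquad B(x)\geq\kappa k-1-\sqrt n\,H^{1/4}
\]
satisfies $\mu^{\otimes k}(G)\geq1-2H^{-1/2}$. Let $t=\sqrt{2(1-\eta)\log N}$. Then $t\to\infty$. Uniformly on $G$, we have $t/\sqrt{B(x)}\to0$ and
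\[
A(x)+t\sqrt{B(x)}\geq(1-\eta+o(1))\sqrt{\kappa nH/2}\geq\tau.
\]
Theorem \ref{t-Kol} gives $\Pr(Z_u(x)\geq\tau)\geq N^{\eta^2-1}$ for $x\in G$. Hence $\Pr(\max_uZ_u(x)<\tau)\leq\exp(-N^{\eta^2})$ on $G$. By Fubini's theorem, we can fix the values of the indices so that
\begin{equation}
\mu^{\otimes k}\Big(\max_{u\leq N}Z_u\geq\tau\Big)=1-o(1). \label{e-large}
\end{equation}
Set $W_u=\min\{Z_u^+,\tau\}$. Both $Z_u$ and $W_u$ have differences bounded by one. By (\ref{e-rec}), $\E[Z_u(X_1,\ldots,X_k)]=0$, so (\ref{e-one}) implies
\begin{equation}
\E[W_u(X_1,\ldots,X_k)]\leq\sqrt n\quad\text{for }u\leq N. \label{e-small}
\end{equation}

\emph{Step 4. The last $r$ coordinates select a direction.} By Hoeffding's inequality, a Hamming ball of radius $r/4$ in $\{-1,1\}^r$ has at most $2^re^{-r/8}$ points. Since $N\leq e^{r/8}$, a greedy choice gives words $b_1,\ldots,b_N\in\{-1,1\}^r$, any two of which differ in at least $r/4$ places. Define
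\[
S_u(y)=\sum_{j=1}^rb_{uj}\chi(y_j),\qquad
\gamma_u(y)=\min\Big\{1,\ \frac4{\alpha r}\Big(S_u(y)-\max_{w\neq u}S_w(y)\Big)^+\Big\}.
\]
At each $y$, at most one $\gamma_u$ is nonzero. A change of one coordinate of $y$ changes each $\gamma_u$ by at most $16/(\alpha r)$.

Let $Q_u=\mu_{b_{u1}}\otimes\cdots\otimes\mu_{b_{ur}}$. Under $Q_u$, for $w\neq u$, the difference $S_u-S_w$ is a sum of at most $r$ independent terms in $[-2,2]$, and its mean is at least $\alpha r/2$. Hoeffding's inequality and (\ref{e-N}) give
\begin{equation}
Q_u(\gamma_u=1)\geq1-Ne^{-\alpha^2r/128}=1-o(1). \label{e-gate}
\end{equation}

\emph{Step 5. The statistic.} Define the bounded Lipschitz function
\[
f(x,y)=\sum_{u=1}^N\gamma_u(y)\big(R+W_u(x)\big)e_u.
\]
A change of one coordinate of $x$ affects at most one term, by at most $1$. A change of one coordinate of $y$ affects at most two terms, each by at most $2R\cdot16/(\alpha r)=1/2$. Thus $f\in\mathcal B_{n,d}$. Put $Y=f(X)$.

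By (\ref{e-sep}), for $w\neq u$,
\[
(R+W_w)\langle e_u,e_w\rangle\leq(R+\tau)(1-\tau/R)\leq R.
\]
Hence $\langle e_u,f(x,y)\rangle\leq R+W_u(x)$ everywhere, and (\ref{e-small}) yields $g_Y(e_u)\leq R+\sqrt n$. By (\ref{e-supp}),
\[
\rho_{\Theta_Y}(f(x,y))\geq\tau-\sqrt n\quad\text{whenever }Z_u(x)\geq\tau\text{ and }\gamma_u(y)=1.
\]
In the recursion (\ref{e-rec}), the suprema over the last $r$ laws are taken with $x$ fixed, so $u$ may be chosen as a function of $x$. Using (\ref{e-large}) and (\ref{e-gate}), we obtain
\begin{align*}
\E[\rho_{\Theta_Y}(Y)]&\geq\int\Big(\max_{u\leq N}\int\rho_{\Theta_Y}(f(x,y))\,Q_u(dy)\Big)\mu^{\otimes k}(dx)\\
&\geq(1-o(1))(\tau-\sqrt n).
\end{align*}
Since $D_{n,d}\geq(\E[\rho_{\Theta_Y}(Y)])^2$, this gives $\liminf D_{n,d}/(nH)\geq(1-2\eta)^2\kappa/2$. It remains to let $\eta\downarrow0$.
\end{proof}

We can now say exactly which distributions keep the classical order.

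\begin{theorem}\label{t-class}
Let the $X_i\in L^2(\Omega;\R^m)$ be i.i.d. Then $0\leq\kappa\leq1/4$, and the following statements hold.
\begin{description}
\item[(1)] If the distribution is maximal, then $\kappa=0$ and $D_{n,d}=0$ for all $n,d$.
\item[(2)] If the distribution is linear, then $D_{n,d}\leq n/2$ for all $n,d$.
\item[(3)] In all other cases $\kappa>0$, and
\[
c\,nd\log\Big(1+\frac nd\Big)\leq D_{n,d}\leq C\,nd\log\Big(1+\frac nd\Big)\quad\text{for }d\geq2,\ n\geq n_0.
\]
Here $C$ is universal, while $c>0$ and $n_0$ depend only on the distribution.
\end{description}
\end{theorem}

\begin{proof}
For $\psi\in\mathcal A$ and $\mu\in\M$, we have $\Var_\mu(\psi)\leq1/4$ and $-1\leq\mu(\psi)\leq0$. Thus $\mu(\psi^2)\leq1/4-\mu(\psi)$. Since $V\leq\sum_j\pi_j\psi_j^2$, we get $\kappa(\varepsilon)\leq1/4+\varepsilon$.

(1) Let $K$ be the set in the definition of a maximal distribution. Every $\mu\in\M$ is carried by $K$, and every $\psi\in\mathcal A$ satisfies $-1\leq\psi\leq0$ on $K$. So $V\leq-\bar\psi$ on $K$, and $\kappa(\varepsilon)\leq\varepsilon$. Moreover, (\ref{e-rec}) becomes $\E[\varphi(X)]=\sup_{K^n}\varphi$. Taking $\varphi=\langle p,f\rangle$ shows that $f(K^n)\subset\Theta_{f(X)}$, and hence $D_{n,d}=0$.

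(2) This is (\ref{e-ES}) with $v=n/4$.

(3) The following argument is close to the characterization of maximal distributions used by Hu \cite{Hu}. Let $K$ be the closure of the union of the supports of the laws in $\M$. The distribution is not maximal, so some $\varphi\in C_{b.Lip}(\R^m)$ satisfies $t:=\E[\varphi(X_1)]<\sup_K\varphi$. After scaling, $\phi=(\varphi-t)^+$ takes values in $[0,1]$. We have $a:=\E[\phi(X_1)]>0$. Choose $\mu\in\M$ with $\mu(\phi)=a$. If $\phi$ were constant $\mu$-a.s., then $\mu(\varphi)=t+a>t$, which is impossible. Taking $\psi_1=\phi-a$, $\psi_2=0$ and equal weights, we obtain $\kappa\geq\Var_\mu(\phi)/4>0$.

The upper bound follows from Theorem \ref{t-upper}. By Theorem \ref{t-main}, there is $L\geq2$ such that the lower bound holds whenever $2\leq d\leq n/L$. Let $n\geq2L$ and $d>n/L$. Since $D_{n,d}$ is nondecreasing in $d$,
\[
D_{n,d}\geq D_{n,\lfloor n/L\rfloor}\geq c'n^2\geq c'nd\log(1+n/d),
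\]
where $c'>0$ depends only on the distribution.
\end{proof}

\begin{remark}
\upshape We compute $\kappa$ in two cases.

(1) Let $\M$ consist of the Bernoulli laws with parameter $q\in[a,b]$, where $0\leq a<b\leq1$. Then
\[
\kappa=\tfrac14\max\{a(1-a),b(1-b)\}.
\]
To see this, fix $q$. On $\{0,1\}$, the functions in $\mathcal A$ are $\psi(x)=w(x-q)-s$, where $|w|\leq1$ and $s=w^+(b-q)+w^-(q-a)$. The constraint in Definition \ref{d-kappa} reads $E_\pi[s]\leq\varepsilon$, and
\[
\mu(V)=q(1-q)\Var_\pi(w)+\Var_\pi(s),\qquad\Var_\pi(s)\leq\varepsilon.
\]
Let $\varepsilon\to0$ along a sequence for which $q\to q_*$. If $q_*<b$, then $E_\pi[w^+]\to0$. If $q_*>a$, then $E_\pi[w^-]\to0$. So $\limsup\Var_\pi(w)$ is at most $1/4$, and it is zero if $a<q_*<b$. This proves the upper bound. It is attained with equal weights, by $q=b$ and $w\in\{0,1\}$ or by $q=a$ and $w\in\{0,-1\}$.

(2) Let $\M$ consist of the mixtures of the normal laws $N(\theta,1)$, $\theta\in[a,b]$, where $a<b$. Then $\kappa=1/4$. Indeed, let $h$ be a periodic Lipschitz function with average zero and $|h|\leq1/2$. Give equal weights to $\psi_\pm(x)=\pm h(tx)-\E[\pm h(tX_1)]$. As $t\to\infty$, the Riemann--Lebesgue lemma shows, uniformly in $\mu\in\M$, that $\mu(\bar\psi)\to0$ and that $\mu(V)$ tends to the average of $h^2$. This average can be arbitrarily close to $1/4$. Hence $D_{n,d}\sim\frac{d-1}8\,n\log n$ for fixed $d\geq2$, and no distribution has a larger constant.
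\end{remark}

The sample mean is a $U$-statistic of order one. Our last result shows that the logarithm is already needed, in the worst case, at order two.

\begin{proposition}
There is $c>0$ such that, for every sufficiently large even $n$, one can find i.i.d.\ variables $X_1,\ldots,X_n$ with finitely many values and a symmetric $\R^2$-valued kernel $h$ with $|h|\leq1$, both depending on $n$, for which $U=\binom n2^{-1}\sum_{i<j}h(X_i,X_j)$ satisfies
\[
\E[\rho^2_{\Theta_U}(U)]\geq c\,\frac{\log n}n.
\]
\end{proposition}

\begin{proof}
Let $N=\lfloor n^{1/6}\rfloor$ and $\beta=8/N^2$. Take equally spaced unit vectors $e_1,\ldots,e_N$ in $\R^2$, so that $\langle e_u,e_w\rangle\leq1-\beta$ for $u\neq w$. Let $S$ be the disjoint union of the set $\{-1,1\}^N$ of sign vectors and the set $\{1,\ldots,N\}$ of labels, identified with a finite subset of $\R$. Let $\M$ be the convex hull of the uniform law on the sign vectors and the point masses at the labels. Define $\E$ on $\Omega=S^n$ by (\ref{e-rec}), and let the $X_i$ be the coordinates. For a sign vector $s$ and a label $u$, put $h(s,u)=h(u,s)=\frac12(1+s_u)e_u$. Put $h=0$ on all other pairs.

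Let $k$ be the number of sign vectors in the sample, and let $Z_u$ be the sum of their $u$-th entries. Then $k+Z_u\geq0$ and
\[
Y:=(n-1)U=\frac1n\sum_{j:\,X_j\text{ is a label}}(k+Z_{X_j})e_{X_j}.
\]
The contribution of $X_i$ to $Z_u$ is bounded by one and is centered under every law in $\M$. So $\E[Z_u^2]\leq n$ by Lemma \ref{l-comp}. Using $k(n-k)/n\leq n/4$ and $(z-t)^+\leq z^2/(4t)$ for $t>0$, we get
\begin{align*}
\langle e_u,Y\rangle&\leq\max\Big\{\frac n4+|Z_u|,\ (1-\beta)\frac n4+\max_w|Z_w|\Big\}\\
&\leq\frac n4+|Z_u|+\frac1{\beta n}\sum_{w=1}^NZ_w^2.
\end{align*}
Thus $g_Y(e_u)\leq n/4+\sqrt n+N/\beta\leq n/4+2\sqrt n$.

In (\ref{e-rec}), use the uniform law for the first $n/2$ coordinates. For the remaining ones, use the point mass at a label $u$ that maximizes $Z_u$. Then $\langle e_u,Y\rangle=n/4+\frac12\max_wZ_w$, where the $Z_w$ are independent sums of $n/2$ random signs. Theorem \ref{t-Kol}, with $\eta=1$ and $t=\sqrt{\log N}$, shows that $\max_wZ_w\geq\sqrt{(n/2)\log N}$ with probability at least $1-e^{-1}$. By (\ref{e-supp}), $\E[\rho_{\Theta_Y}^2(Y)]\geq c\,n\log n$ for large $n$. Dividing by $(n-1)^2$ completes the proof.
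\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

\bibitem{BI} E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975), 852--853.

\bibitem{CL} N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

\bibitem{Co} F. G. Cozman, Concentration inequalities and laws of large numbers under epistemic irrelevance, arXiv:0810.2821.

\bibitem{DHP11} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{Du} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227--236.

\bibitem{DGVW} L. D\"umbgen, S. A. van de Geer, M. C. Veraar, J. A. Wellner, Nemirovski's inequalities revisited, Amer. Math. Monthly 117 (2010), 138--160.

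\bibitem{FP} X. Fang, S. Peng, Q.-M. Shao, Y. Song, Limit theorems with rate of convergence under sublinear expectations, Bernoulli 25 (2019), 2564--2596.

\bibitem{GZ} W.-Y. Gu, L.-X. Zhang, Invariance principle for long-memory linear processes under sublinear expectations, arXiv:2611.02610.

\bibitem{Hu} M. Hu, The independence under sublinear expectations, arXiv:1107.0361.

\bibitem{HLL} M. Hu, X. Li, X. Li, Convergence rate of Peng's law of large numbers under sublinear expectations, Probab. Uncertain. Quant. Risk 6 (2021), 261--266.

\bibitem{HP09} M. Hu, S. Peng, On representation theorem of $G$-expectations and paths of $G$-Brownian motion, Acta Math. Appl. Sin. Engl. Ser. 25 (2009), 539--546.

\bibitem{LH} X. Li, M. Hu, Inequalities for independent random vectors under sublinear expectations, arXiv:2410.11349.

\bibitem{Mc} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, 148--188.

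\bibitem{P2019} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{Se} N. Seyoum, Exponential concentration inequalities for independent random vectors under sublinear expectations, arXiv:2602.21465.

\bibitem{St} W. F. Stout, Almost Sure Convergence, Academic Press, 1974.

\end{thebibliography}

\end{document}
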